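# Global Geometry of Short-and-Sparse Deconvolution without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a length-$p_0$ kernel $a_0$ and a Bernoulli–Gaussian signal $x_0$ of rate $\theta$ from their convolution. Kuo, Zhang, Lau and Wright proved that a nonconvex objective $\varphi_\rho$ has no spurious local minimizers near a union of subspaces, provided that $\theta\lessapprox 1/(p_0\sqrt\mu+\sqrt{p_0})$, where $\mu$ is the shift coherence of $a_0$. We remove all three restrictions: on the kernel, on the sparsity rate and on the region. After whitening the data and adding a fixed diagonal quadratic penalty to $\varphi_\rho$, every local minimizer on the *whole* sphere yields a full signed shift of $a_0$ to any prescribed accuracy. This holds for *every* kernel and *every* $\theta\in[1/(4p_0),1)$, with signal length polynomial in $p_0$, $1/(1-\theta)$ and the inverse accuracy. For the unmodified objective we prove a better tradeoff. For generic kernels it raises the admissible rate from $p_0^{-3/4}$ to $p_0^{-1/2}$, up to logarithms, and we show that this exponent is optimal.

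## 1 Introduction

Neural recordings, micrographs and blurred images often consist of many translated copies of one short pattern. A standard model for such data is the cyclic convolution $y=a_0*x_0\in\mathbb R^n$ of a *short* kernel $a_0\in\mathbb R^{p_0}$ with a *sparse* signal $x_0$. Write $s_\ell$ for the cyclic shift by $\ell$. All pairs $(\alpha s_\ell[a_0],\alpha^{-1}s_{-\ell}[x_0])$ produce the same $y$, so the task is as follows.

**Problem 1.1 (Short-and-Sparse (SaS) deconvolution).** From $y=a_0*x_0$, estimate some scaled shift of $(a_0,x_0)$.

Kuo, Zhang, Lau and Wright [KZLW19] approach this problem by minimizing an approximation $\varphi_\rho$ of the Lasso cost over a sphere. Their main theorem says that local minimizers lying near a span of a few shifts of $a_0$ are close to a single shift. It requires nearly orthogonal shifts and a rate $\theta$ that vanishes with $p_0$, and it describes only a small part of the sphere. They identify coherent kernels as the main obstacle for their method. They also ask for the optimal sparsity–coherence tradeoff for $\varphi_\rho$, and for a better bound on $n$.

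We address these points in two ways. First, two modifications of the formulation make the landscape globally benign, with no tradeoff at all. The kernel may be smooth, and its Fourier transform may vanish. Second, for the original formulation, we enlarge the range of $\theta$, reduce $n$, and find the exact sparsity exponent for generic kernels.

**Organization of this paper.** Section 2 defines the two optimization problems and the model. Section 3 states the results and compares them with earlier work. Section 4 proves the global geometric theorem, and Section 5 derives an algorithm from it. Section 6 discusses limitations. The appendices contain the finite sample bounds and the analysis of the original formulation.

## 2 Formulation and Assumptions

### 2.1 Nonconvex SaS over the Sphere

**The objective.** Let $W\subset\mathbb Z$ be an interval and let $\rho(x)=\sum_i(x_i^2+\delta^2)^{1/2}$. For $a\in\mathbb R^W$, the objective of [KZLW19] is
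$$\varphi_\rho(a)=\min_x\Big\{\tfrac12\|x\|^2-\langle a*x,y\rangle+\tfrac12\|y\|^2+\lambda\rho(x)\Big\}.$$
Define $Y\in\mathbb R^{n\times W}$ by $Y_{it}=y_{i+t}$. The minimization separates over the entries of $x$, which gives
$$\varphi_\rho(a)=\varphi_\rho(0)-\sum_i\psi\big((Ya)_i\big),\qquad \psi(t)=\max_{x\in\mathbb R}\Big\{tx-\tfrac12x^2-\lambda\big(\sqrt{x^2+\delta^2}-\delta\big)\Big\}.$$
The function $\psi$ is smooth, even and convex, with $\psi(0)=0$. The maximizer $x=\psi'(t)$ satisfies
$$x+\frac{\lambda x}{\sqrt{x^2+\delta^2}}=t,\qquad \psi''(t)=\Big(1+\frac{\lambda\delta^2}{(x^2+\delta^2)^{3/2}}\Big)^{-1},\qquad \psi'''(t)=\frac{3\lambda\delta^2x\,\psi''(t)^3}{(x^2+\delta^2)^{5/2}}. \tag{2.1}$$

**The original problem.** Take $W=[-p_0+1,2p_0-2]$ and $\lambda=0.1/\sqrt{p_0\theta}$, as in [KZLW19], and fix $\delta=\lambda/n^2$. The problem is
$$\min_a\ \varphi_\rho(a)\quad\text{s.t.}\quad\|a\|=1. \tag{S}$$

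**The whitened and centered problem.** Take $W=[-L,L]$ and $\lambda=\delta=1$. Apply Gram–Schmidt to the columns of $Y$ from the center outward, in the order $0,1,-1,2,-2,\dots$. This gives $Y=QR$, where $Q$ has orthonormal columns indexed by $W$. For a length scale $D$, put $\pi_r=e^{1-(L-r)/D}$ for $0\le r\le L$. The problem is
$$\min_u\ \Phi(u)=\frac{\varphi_\rho\big(\sqrt{n\theta}\,R^{-1}u\big)-\varphi_\rho(0)}{n\theta}+\frac{1-\theta}{2}\sum_{t\in W}\pi_{|t|}u_t^2\quad\text{s.t.}\quad\|u\|=1. \tag{W}$$
Whitening removes the effect of coherence, and the penalty destabilizes truncated shifts at the ends of the window. Neither step uses the Fourier phase of the data, since $R$ depends only on the autocorrelation of $y$.

A point $u$ gives the estimates
$$\hat x(u)=\sqrt{n\theta}\,Qu,\qquad \hat a(u)=P_{\mathbb S}\Big[Y^*\big(\psi'(\hat x)-\hat w\,\hat x\big)\Big],\qquad \hat w=\frac1n\sum_i\psi''(\hat x_i), \tag{2.2}$$
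where $P_{\mathbb S}$ normalizes a vector and $\psi'$ acts entrywise.

### 2.2 Analysis Setting and Assumptions

**Random sparsity model.** We normalize $\|a_0\|=1$ and take $p_0\ge2$. We assume $x_0\sim_{\rm i.i.d.}\mathrm{BG}(\theta)$. That is, $x_{0i}=\omega_ig_i$ with independent $\omega_i\sim\mathrm{Ber}(\theta)$ and $g_i\sim\mathcal N(0,1)$. Throughout, $\theta\ge1/(4p_0)$. The analysis of (W) uses no other assumption on the signals.

**Coherence and spectral peak.** The analysis of (S) involves
$$\mu(a_0)=\max_{\ell\ne0}|\langle a_0,s_\ell[a_0]\rangle|,\qquad K=\max_{\phi\in\mathbb R}\Big|\sum_ta_{0t}e^{\mathrm it\phi}\Big|^2 .$$
They satisfy $1\le K\le\min\{p_0,\,1+2p_0\mu(a_0)\}$.

**Shifts in the window.** Let $J$ be the set of $j$ for which $[j,j+p_0-1]$ meets $W$, and let $m=|J|=|W|+p_0-1$. For $j\in J$, let $b_j$ be the restriction of $s_j[a_0]$ to $W$. The shift is *full* if $[j,j+p_0-1]\subseteq W$, and *truncated* otherwise.

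In (S), the full shifts are those with $|j|<p_0$. For a set $\tau$ of full shifts, let $\mathcal S_\tau=\mathrm{span}\{b_j:j\in\tau\}$. The region studied in [KZLW19] is a neighborhood of $\Sigma=\bigcup_{|\tau|\le4\theta p_0}\mathcal S_\tau$. This set is trivial when $\theta<1/(4p_0)$.

## 3 Main Results: Geometry and Algorithms

### 3.1 Geometry of the Objectives

**Global geometry.** Call a unit vector *$\xi$-stationary* if its Riemannian gradient has norm at most $\xi$ and its Riemannian Hessian has no eigenvalue below $-\xi$. Local minimizers are $0$-stationary.

**Theorem 3.1 (Main Geometric Theorem).** *There are numerical constants $C_1,C_2,c_1>0$ such that the following holds. Let $a_0\in\mathbb S^{p_0-1}$ be arbitrary, let $\theta\in[1/(4p_0),1)$ and let $\varepsilon\in(0,1)$. Set*
$$D=\big\lceil C_1p_0\,\varepsilon^{-4/3}\log(e/\varepsilon)\big\rceil,\qquad L=\lceil3D\log D\rceil,\qquad \xi=c_1(1-\theta)\varepsilon^{4/3}/L,$$
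*and suppose that*
$$\frac{n}{\log^5n}\ge\frac{C_2L^4}{\varepsilon^{8/3}(1-\theta)^2}.$$
*Then, with probability at least $1-1/n$, the matrix $Y$ has full column rank, and every $\xi$-stationary point $u$ of (W) satisfies*
$$\|\hat a(u)-\sigma s_\ell[a_0]\|\le\varepsilon,\qquad\|\hat x(u)-\sigma s_{-\ell}[x_0]\|\le\varepsilon^{1/3}\|x_0\|$$
*for some sign $\sigma$ and some full shift $\ell$. In particular, this holds for every local minimizer.*

**Proof.** See Section 4.4. ∎

The required length is $p_0^4\varepsilon^{-8}(1-\theta)^{-2}$ up to logarithms, and it does not depend on the kernel. The choice $\varepsilon=1/p_0$ matches the best accuracy in [KZLW19, Theorem 3.1], still at polynomial length.

**Geometry of the original problem.** Fix any $\mu\ge\mu(a_0)$. Call $j\in J$ *incoherent* if $|\langle b_i,b_j\rangle|\le\mu$ for all $i\ne j$. Every full shift is incoherent. Put $\lambda_0=\lambda/(10\log p_0)$ and
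$$\mathcal R=\Big\{a:\ \|a\|=1,\ \ \varphi_\rho(a)\le\varphi_\rho(0)-\tfrac{n\theta}{50},\ \ |\langle a,b_j\rangle|\le\lambda_0\text{ for every }j\text{ that is not incoherent}\Big\}.$$
If $\mu$ also bounds the inner products between truncated shifts, then $\mathcal R$ is an entire sublevel set, so descent methods cannot leave it.

**Theorem 3.2 (Improved tradeoff for $\varphi_\rho$).** *There are numerical constants $c,C,C'>0$ such that the following holds. Suppose that*
$$\frac1{4p_0}\le\theta\le\frac{c}{(p_0\mu+\sqrt{p_0K})\log^2p_0},\qquad\frac n{\log^5n}\ge CK^2p_0^3\,\theta\log^2p_0,$$
*and put $\varepsilon_n=\mu+C'Kp_0\,n^{-1/2}\log^{5/2}n$. Then, with probability at least $1-1/n$:*

1. *Every local minimizer of (S) in $\mathcal R$ is within $\varepsilon_n$ of $\pm b_\ell/\|b_\ell\|$, for some $\ell$ with $\|b_\ell\|^2\ge1/120$.*
2. *$\mathcal R$ contains all unit vectors within $\lambda_0/2$ of $\Sigma$. For local minimizers among these, the shift $\ell$ is full. If every $j$ is incoherent, then $\mathcal R$ contains all unit vectors within angle $60^\circ$ of $\Sigma$.*
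3. *Every full signed shift has a local minimizer within distance $\varepsilon_n$.*

**Proof.** See Appendix B. ∎

Since $p_0\mu+\sqrt{p_0K}\le3(p_0\sqrt\mu+\sqrt{p_0})$, this range of $\theta$ contains that of [KZLW19], up to the constant. Their analysis assumes $n\gtrsim p_0^5\theta^{-2}\log p_0$, which exceeds $p_0^6$. Here $n\gtrsim p_0^4\log^5n$ always suffices, and it already gives their accuracy $\varepsilon_n\lesssim\max\{\mu,1/p_0\}$.

**Theorem 3.3 (The exponent for generic kernels).** *Let $a_0$ be uniform on $\mathbb S^{p_0-1}$ and independent of $x_0$. There are numerical constants $c,C>0$ such that, with probability tending to one as $p_0\to\infty$:*

1. *$K\le C\log p_0$, and every $j$ is incoherent for $\mu=C\sqrt{\log p_0/p_0}$. Hence Theorem 3.2 covers the rates $\theta\le c\,p_0^{-1/2}\log^{-5/2}p_0$.*
2. *If $\theta\ge p_0^{-1/2}$ and $n\ge Cp_0^2\log^5n$, then (S) has no local minimizer within $c/\sqrt{\log p_0}$ of any full signed shift.*

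**Proof.** See Appendix C. ∎

The experiments in [KZLW19] show a transition near $p_0^{-1/2}$, whereas their theorem stops at $p_0^{-3/4}$. Theorem 3.3 closes this gap up to logarithms.

### 3.2 Provable Algorithm for SaS Deconvolution

Because Theorem 3.1 covers the whole sphere, no special initialization is needed.

**Algorithm 1 (Great circle descent).** Start at any unit vector $u$ and repeat:

1. If $\|\operatorname{grad}\Phi(u)\|>\xi$, let $d=-P_{\mathbb S}[\operatorname{grad}\Phi(u)]$ and $t=\xi/8$.
2. Otherwise, if $\operatorname{Hess}\Phi(u)$ has an eigenvalue below $-\xi$, let $d$ be a corresponding unit eigenvector with $\langle d,\operatorname{grad}\Phi(u)\rangle\le0$, and let $t=\xi/(12\sqrt n)$.
3. If neither case applies, return $(\hat a(u),\hat x(u))$. Otherwise replace $u$ by $u\cos t+d\sin t$.

**Corollary 3.4 (Recovery from any starting point).** *On the event of Theorem 3.1, Algorithm 1 stops after $O(n/\xi^3)$ iterations, and its output obeys the bounds of that theorem.*

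**Proof.** See Section 5. ∎

### 3.3 Relationship to the Literature

**Geometric theory for SaS deconvolution.** The nonsmooth form of $\varphi_\rho$ was introduced in [ZLK+17], which treats a single spike. Besides [KZLW19], the closest work is [ZKW18]. It whitens the data and maximizes an $\ell^4$ norm, and we take the idea of whitening from it. Its theorem covers a sublevel set that depends on the coherence and conditioning of the kernel, and it produces a truncated shift. For generic kernels, its initializer reaches that set when $\theta\lessapprox p_0^{-2/3}$. Lau et al. [LQK+19] develop heuristics for coherent kernels.

The table compares the geometric statements. It suppresses logarithms, and in its last row $\varepsilon$ is fixed.

| Result | Largest $\theta$ | Generic kernel | Length $n$ | Region |
|---|---|---|---|---|
| [KZLW19] | $1/(p_0\sqrt\mu+\sqrt{p_0})$ | $p_0^{-3/4}$ | $p_0^5\theta^{-2}$ | near $\Sigma$ |
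| Theorem 3.2 | $1/(p_0\mu+\sqrt{p_0K})$ | $p_0^{-1/2}$ | $K^2p_0^3\theta$ | $\mathcal R$ |
| Theorem 3.1 | any $\theta<1$, any kernel | any $\theta<1$ | $p_0^4(1-\theta)^{-2}$ | whole sphere |

**Blind equalization.** Problem (W) searches for an inverse filter with non-Gaussian output, a principle analyzed in [Don81]. With infinite data, an invertible kernel and a doubly infinite filter, suitable criteria have no spurious minimizers [Fos85, SW90]. Finite filters introduce undesirable local minima [DKAJ91, LLD96], and our penalty is designed to remove these. We know of no earlier global landscape theorem for one finite observation and an arbitrary kernel.

Two further ingredients have precedents. The formula for $\hat a$ in (2.2) has the form of a FastICA step [Hyv99]. Lemma 4.4 is a version of known leverage bounds for exponential sums [EMM20], and its proof follows the shift argument of [AKM+19, ELMM20].

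**Other deconvolution methods and models.** Sun and Donoho [SD21] give a convex program that succeeds at constant $\theta$, given an invertible kernel and a rough initial estimate. Higher-order cumulants can also identify the kernel; see [TZHW26] for recent estimation bounds. Our results concern the absence of spurious minimizers, which is a different question. The multichannel analyses [QLZ19, SC19] assume many independent observations and an invertible kernel, and truncated shifts do not arise there.

### 3.4 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $e_j$ for a coordinate vector. We put $\bar\theta=1-\theta$, and $g$ denotes a standard Gaussian variable. The symbols $\lesssim$ and $O(\cdot)$ hide numerical constants, while $\lessapprox$ also hides logarithms. Within proofs, $c$ and $C$ may change from line to line.

## 4 Geometry in Shift Space

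### 4.1 Shifts and Correlations

Following [KZLW19], we represent $a$ by its correlations $\beta_j=\langle a,b_j\rangle$. Thus $\beta=Aa$, where $A\in\mathbb R^{J\times W}$ has rows $b_j^*$. The map $A$ is multiplication by a nonzero polynomial, so it is injective, and $\|A\|^2\le K\le p_0$.

Define $X\in\mathbb R^{n\times J}$ by $X_{ij}=x_{0,i+j}$. Then $Y=XA$, and
$$\frac{\varphi_\rho(0)-\varphi_\rho(a)}{n\theta}=\hat f(Aa),\qquad\text{where}\quad\hat f(\beta)=\frac1{n\theta}\sum_i\psi\big((X\beta)_i\big).$$
Let $\psi_\star=\psi$ in (W), and let $\psi_\star(t)=\frac12(|t|-\lambda)_+^2$ in (S). For $x\sim_{\rm i.i.d.}\mathrm{BG}(\theta)$ in $\mathbb R^J$ with Bernoulli part $\omega$, the population function is
$$f(\beta)=\theta^{-1}\,\mathbb E\,\psi_\star(\langle\beta,x\rangle).$$

### 4.2 Shifts and the Calculus of the Objective

Define the increasing function $q(h)=\mathbb E\,\psi_\star''(\sqrt h\,g)\in[0,1]$, and set
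$$H=\sum_j\omega_j\beta_j^2,\qquad H_j=\sum_{i\ne j}\omega_i\beta_i^2,\qquad \bar w=\mathbb E\,q(H),\qquad w_j=\mathbb E\,q(\beta_j^2+H_j).$$
Note that $w_j\ge\bar w$.

**Lemma 4.1 (Gradient and curvature).** *We have $\nabla f(\beta)=w\circ\beta$ and*
$$\gamma^*\nabla^2f(\beta)\gamma=\sum_jw_j\gamma_j^2+\mathcal C_\beta(\gamma),\qquad\mathcal C_\beta(\gamma):=\frac2\theta\,\mathbb E\Big[q'(H)\Big(\sum_j\omega_j\beta_j\gamma_j\Big)^2\Big]\ge0 .$$
*In (W), there are numerical constants $c_q,C_q>0$ such that, for $\|\beta\|^2\le2$, we have $w_j=\bar w+\bar\theta\Delta_j$ with*
$$c_q\beta_j^2\le\Delta_j\le\min\{C_q\beta_j^2,\tfrac12\},\qquad\mathcal C_\beta(\gamma)\ge2c_q\bar\theta\sum_j\beta_j^2\gamma_j^2. \tag{4.1}$$

**Proof.** Given $\omega$, the variable $\langle\beta,x\rangle$ is $\mathcal N(0,H)$. Gaussian integration by parts gives $\frac{d}{dh}\mathbb E\,\psi_\star(\sqrt h\,g)=q(h)/2$. Both formulas now follow from $\partial H/\partial\beta_j=2\omega_j\beta_j$.

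In (W), (2.1) shows that $\psi''\in[\frac12,1]$, and that $\chi(t)=\psi'''(t)/t$ extends to a positive, bounded, continuous function on $\mathbb R$. Hence $q'(h)=\frac12\mathbb E[g^2\chi(\sqrt h\,g)]$ is continuous and positive. On $[0,2]$ it therefore lies in some interval $[c_q,C_q]$.

Conditioning on $\omega_j$ gives $\Delta_j=\mathbb E[q(\beta_j^2+H_j)-q(H_j)]$, which proves the bounds on $\Delta_j$. The last bound holds because the second moment of $\sum_j\omega_j\beta_j\gamma_j$ is at least its variance, $\theta\bar\theta\sum_j\beta_j^2\gamma_j^2$. ∎

**Lemma 4.2 (Finite sample deviation).** *Let $n\ge4m$, $G=X^*X/(n\theta)$ and $\eta=C_\eta\,m\,n^{-1/2}\log^{5/2}n$, for a suitable numerical constant $C_\eta$. In either problem, with probability at least $1-1/n$, we have $\|G-I\|\le\eta$, and all $\|\beta\|\le\sqrt m$ satisfy*
$$\|\nabla^2\hat f(\beta)-\nabla^2f(\beta)\|\le\eta,\qquad\|\nabla\hat f(\beta)-\nabla f(\beta)\|\le\eta\|\beta\|,$$
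$$|\hat f(\beta)-f(\beta)|\le\tfrac\eta2\|\beta\|^2,\qquad\Big|\frac1n\sum_i\psi''\big((X\beta)_i\big)-\bar w\Big|\le\eta .$$

**Proof.** See Appendix A. ∎

We work on this event from now on. Both problems have the form treated in the next lemma.

**Lemma 4.3 (Stationary points).** *Let $\|T\|\le\sqrt m$ and let $\Lambda$ be symmetric. Suppose that $u$ is $\xi$-stationary for $F(u)=-\hat f(Tu)+\frac12u^*\Lambda u$ on the sphere. Put*
$$\beta=Tu,\qquad B=T^*\operatorname{diag}(w)\,T-\Lambda,\qquad\nu=u^*Bu,\qquad\xi'=\xi+2\eta\|T\|^2 .$$
*Then $\|Bu-\nu u\|\le\xi'$, and every unit vector $v$ satisfies*
$$\mathcal C_\beta\big(Tv-\langle u,v\rangle\beta\big)\le\nu-v^*Bv+3\xi'. \tag{4.2}$$

**Proof.** Lemmas 4.1 and 4.2 give $\|\nabla F(u)+Bu\|\le\eta\|T\|^2$. Projecting onto $u^\perp$ proves the first claim.

Let $v_\perp=v-\langle u,v\rangle u$. The Riemannian Hessian is the restriction of $\nabla^2F-\langle\nabla F,u\rangle I$ to $u^\perp$. Therefore
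$$-\xi\le v_\perp^*(\nu I-B)v_\perp-\mathcal C_\beta(Tv_\perp)+2\eta\|T\|^2 .$$
Since $u^*(\nu I-B)u=0$, the first claim gives $v_\perp^*(\nu I-B)v_\perp\le v^*(\nu I-B)v+2\xi'$. ∎

### 4.3 The Penalty in Shift Space

The rest of this section concerns (W). For $0\le r\le L$, let
$$\mathcal V_r=A\,\mathbb R^{[-r,r]},\qquad J_r=[-r-p_0+1,\ r].$$
Vectors in $\mathcal V_r$ are supported on $J_r$, and $J_L=J$. For $j\in J$, let $r(j)$ be the least $r\ge0$ with $j\in J_r$.

The ideal correlation vector $e_j$ need not belong to $\mathcal V_L$. However, it can be approximated at a rate that does not depend on the kernel.

**Lemma 4.4 (Every kernel has an approximate inverse).** *If $d\ge0$ and $r(j)+d\le L$, then*
$$\operatorname{dist}^2(e_j,\mathcal V_{r(j)+d})\le\frac{p_0}{d+1}.$$

**Proof.** The columns of $A$ are translates of one nonzero sequence, and translate $t$ is supported on $[t-p_0+1,t]$. For an interval $I$, let $\mathcal V(I)$ be the span of the translates with $[t-p_0+1,t]\subseteq I$. These are linearly independent, so
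$$\sum_{i\in I}\operatorname{dist}^2(e_i,\mathcal V(I))=|I|-\dim\mathcal V(I)\le p_0-1 .$$
Take $|I|=d+1$. Some $i\in I$ then contributes at most $p_0/(d+1)$. Translate $I$ so that this index becomes $j$. Then $I\subseteq[j-d,j+d]\subseteq J_{r(j)+d}$, and hence $\mathcal V(I)\subseteq\mathcal V_{r(j)+d}$. ∎

Assume $\eta\le\frac12$. Then $X$ is injective, and so is $Y=XA$. Put $T=\sqrt{n\theta}\,AR^{-1}$. We have $T^*GT=I$. Hence $\|T\|^2\le2$, and unit vectors $u,v$ satisfy
$$\langle Tu,Tv\rangle=\langle u,v\rangle+O(\eta). \tag{4.3}$$
By the order used in Gram–Schmidt, $T$ maps $\mathbb R^{[-r,r]}$ onto $\mathcal V_r$. Thus $\sum_{|t|>r}v_t^2$ is the squared distance from $Tv$ to $\mathcal V_r$ in the norm defined by $G$. Summation by parts gives
$$(1-\eta)\,U(Tv)\le\sum_t\pi_{|t|}v_t^2\le(1+\eta)\,U(Tv), \tag{4.4}$$
where
$$U(\gamma)=\pi_0\|\gamma\|^2+\sum_{r=0}^{L-1}(\pi_{r+1}-\pi_r)\operatorname{dist}^2(\gamma,\mathcal V_r).$$
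The next lemma compares $U$ with a diagonal penalty in shift space.

**Lemma 4.5 (Penalty of a shift).** *Let $\kappa=(p_0/D)\log(eD/p_0)$, where $D\ge p_0$.*

1. *Every $\gamma\in\mathcal V_L$ satisfies $U(\gamma)\ge\sum_j\pi_{r(j)}\gamma_j^2$.*
2. *If $r(\ell)\le L-D$, there is $\gamma\in\mathcal V_L$ with $\gamma_\ell=\|\gamma\|^2\in[1-\kappa,1]$ and $U(\gamma)\le(1+e\kappa)\,\pi_{r(\ell)}$.*

**Proof.** Part 1 follows from $\operatorname{dist}^2(\gamma,\mathcal V_r)\ge\sum_{j:\,r(j)>r}\gamma_j^2$.

For part 2, write $r=r(\ell)$ and let $\gamma$ be the orthogonal projection of $e_\ell$ onto $\mathcal V_{r+D}$. By Lemma 4.4, $\gamma_\ell=\|\gamma\|^2=1-\|e_\ell-\gamma\|^2\ge1-\kappa$.

The distance $\operatorname{dist}(\gamma,\mathcal V_s)$ vanishes for $s\ge r+D$. For smaller $s$ it is at most $\operatorname{dist}(e_\ell,\mathcal V_s)\le1$, because the projection is a contraction that fixes $\mathcal V_s$. For these $s$ we also have $\pi_{s+1}-\pi_s\le e\pi_r/D$. Lemma 4.4 now gives
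$$U(\gamma)\le\pi_r+\frac{e\pi_r}{D}\sum_{d=1}^{D}\min\{1,p_0/d\}\le(1+e\kappa)\,\pi_r .\qquad∎$$

### 4.4 Every Local Minimizer Recovers a Shift

The proof selects the shift with the best balance between its correlation and its penalty. It then uses the approximate inverse for that shift as the test vector in (4.2).

**Proof of Theorem 3.1.** All implicit constants below are independent of $C_1,C_2,c_1$.

1\. (*Parameters*) The definition of $D$ gives
$$\frac{\varepsilon^{4/3}}{2C_1}\le\kappa\le\frac{3+\log C_1}{C_1}\,\varepsilon^{4/3}.$$
We also have $\kappa\ge1/D$, $m\le3L$ and $\pi_0\le eD^{-3}$. For large $C_1$, therefore, $\kappa$ is small and $\pi_0\le\kappa/(4m)$.

Put $\zeta=(\xi+\eta)/\bar\theta$. Once $C_1$ is fixed, we can choose $c_1$ small and $C_2$ large so that $\zeta$ is an arbitrarily small multiple of $\kappa/m$.

2\. (*Curvature inequality*) Let $u$ be $\xi$-stationary and let $\beta=Tu$. With $\Delta_j$ evaluated at $\beta$, define
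$$\mathcal E(v)=\sum_j\Delta_j(Tv)_j^2-\sum_t\pi_{|t|}v_t^2 .$$
Apply Lemma 4.3 with $\Lambda=\bar\theta\operatorname{diag}(\pi_{|t|})$. Then $v^*Bv=\bar w\|Tv\|^2+\bar\theta\,\mathcal E(v)$. By (4.1)–(4.3), there is a numerical constant $C_3$ such that every unit $v$ satisfies
$$2c_q\sum_j\beta_j^2\big((Tv)_j-\langle u,v\rangle\beta_j\big)^2\le\mathcal E(u)-\mathcal E(v)+C_3\zeta. \tag{4.5}$$
Taking $v=e_0$ shows that $\mathcal E(u)+C_3\zeta+\pi_0\ge0$.

3\. (*Choice of the shift*) Let $\ell$ attain
$$M=\max_{j\in J}\big\{\Delta_j+\kappa\beta_j^2-\pi_{r(j)}\big\}.$$
Note that $|M|\le e$. Average the expression in braces with weights $\beta_j^2$. Using (4.3), (4.4), Lemma 4.5(1) and $\sum_j\beta_j^4\ge\|\beta\|^4/m$, we obtain $M\ge\mathcal E(u)+\kappa/m-O(\eta)$. By Steps 1 and 2,
$$M\ge\mathcal E(u)+C_3\zeta+\pi_0\ge0. \tag{4.6}$$
Together with (4.1), this gives
$$0<\pi_{r(\ell)}\le\Delta_\ell+\kappa\beta_\ell^2\le\min\{1,\ (C_q+1)\beta_\ell^2\}. \tag{4.7}$$
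In particular $\beta_\ell\ne0$. The bound $\pi_{r(\ell)}\le1$ means that $r(\ell)\le L-D$. Since $D\ge p_0$, the shift $\ell$ is full.

4\. (*Concentration on that shift*) Take $\gamma$ from Lemma 4.5(2), and let $v=P_{\mathbb S}[T^{-1}\gamma]$. Then $Tv=(1+O(\kappa))\gamma$. By (4.4) and (4.7),
$$\mathcal E(v)\ge\Delta_\ell-\pi_{r(\ell)}-O(\kappa)\big(\Delta_\ell+\pi_{r(\ell)}\big)\ge M-O(\kappa\beta_\ell^2).$$
By (4.6), the right side of (4.5) is therefore at most $O(\kappa\beta_\ell^2)$. Keep only the term $j=\ell$ on the left and cancel $\beta_\ell^2$. This gives
$$\big|(Tv)_\ell-\langle u,v\rangle\beta_\ell\big|=O(\sqrt\kappa).$$
Since $\|Tv-e_\ell\|=O(\sqrt\kappa)$, we have $(Tv)_\ell=1+O(\sqrt\kappa)$, and (4.3) gives $\langle u,v\rangle=\beta_\ell+O(\sqrt\kappa)$. Hence $\beta_\ell^2=1+O(\sqrt\kappa)$. As $\|\beta\|^2=1+O(\eta)$, it follows that
$$\|\beta-\sigma e_\ell\|=O(\kappa^{1/4}),\qquad\sigma=\operatorname{sign}\beta_\ell. \tag{4.8}$$

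5\. (*The estimates*) We have $\hat x=X\beta$ and $Xe_\ell=s_{-\ell}[x_0]$. Thus (4.8) and $\|G-I\|\le\frac12$ give
$$\|\hat x-\sigma s_{-\ell}[x_0]\|=O(\kappa^{1/4})\,\|x_0\|.$$
For the kernel, Lemmas 4.1 and 4.2 give
$$\frac{Y^*(\psi'(\hat x)-\hat w\hat x)}{n\theta\bar\theta}=\frac{A^*\big(\nabla\hat f(\beta)-\hat w\,G\beta\big)}{\bar\theta}=\sum_j\Delta_j\beta_jb_j+O(\sqrt{p_0}\,\zeta).$$
The coefficient of $b_\ell$ has sign $\sigma$ and magnitude at least $c_q/2$. The other terms of the sum have total norm at most $C_q\sum_{j\ne\ell}|\beta_j|^3=O(\kappa^{3/4})$, and $\sqrt{p_0}\,\zeta\le\kappa$. Hence $\|\hat a-\sigma b_\ell\|=O(\kappa^{3/4})$. Both claimed bounds follow when $C_1$ is large enough. ∎

## 5 Provable Algorithm

**Proof of Corollary 3.4.** Consider a great circle $u(t)=u\cos t+d\sin t$, and put $z(t)=\sqrt{n\theta}\,Qu(t)$. All derivatives of $z$ have norm $\sqrt{n\theta}$. We have $|\psi'(s)|\le|s|$, $|\psi''|\le1$, $|\psi'''|\le3$ and $\pi_r\le e$. Differentiating,
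$$\Big|\frac{d^2}{dt^2}\Phi(u(t))\Big|\le2+e\le8,\qquad\Big|\frac{d^3}{dt^3}\Phi(u(t))\Big|\le3\sqrt{n\theta}+4+4e\le18\sqrt n .$$
By Taylor's theorem, a gradient step lowers $\Phi$ by at least $\xi^2/16$. A curvature step lowers it by at least $\xi t^2/2-3\sqrt n\,t^3=\xi^3/(576n)$.

The function $\Phi$ takes values in $[-\frac12,\frac e2]$, so the algorithm stops after $O(n/\xi^3)$ steps. Its last iterate is $\xi$-stationary, and Theorem 3.1 applies. ∎

## 6 Discussion

**Accuracy.** Like the geometric theorem of [KZLW19], our results place local minimizers near a shift. We have not extended their exact refinement step, or their strong convexity statement, to the new parameter ranges.

**Noise and precision.** Theorem 3.1 is independent of the conditioning of $a_0$ because the data are noiseless and the whitening is exact. With noise, or with finite precision arithmetic, the conditioning should be expected to matter.

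**Suboptimality in the analysis.** We do not expect the factors $p_0^4$ and $\varepsilon^{-8}$ to be optimal. Theorem 3.3 leaves a logarithmic gap, and it concerns the choice of $\lambda$ made in [KZLW19]. Our analysis does not cover the bilinear Lasso.

## Appendix A. Finite sample approximation

**Proof of Lemma 4.2.**

1\. (*Blocks*) Partition $\mathbb Z_n$ into $N=2\lfloor n/(2m)\rfloor$ consecutive arcs $I_k$ with lengths in $[m,2m]$. Let $X_k$ consist of the rows of $X$ in $I_k$. It depends only on the entries of $x_0$ in $I_k+J$, of which there are at most $3m$. The blocks with even $k$ are thus independent, and so are those with odd $k$.

Each $X_k$ is a Hankel matrix, so
$$\|X_k\|\le\max_\phi\Big|\sum_{t\in I_k+J}x_{0t}e^{\mathrm it\phi}\Big|.$$
By Bernstein's inequality for trigonometric polynomials, this maximum is at most twice the maximum over a grid of $Cm$ points. At each grid point, Bernstein's tail inequality bounds the sum by $C(\sqrt{m\theta\log n}+\log n)$, except with probability $n^{-20}$.

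Since $m\theta\ge\frac14$, the event $\Omega_k=\{\|X_k\|^2\le\Gamma\}$, with $\Gamma=Cm\theta\log^2n$, has probability at least $1-n^{-10}$.

2\. (*Fixed vectors*) Fix $\|\beta\|\le\sqrt m$ and a unit vector $\gamma$. Put
$$Z_k=\mathbf 1_{\Omega_k}\sum_{i\in I_k}\psi''\big((X\beta)_i\big)(X\gamma)_i^2\in[0,\Gamma].$$
Apply Hoeffding's inequality to each parity class. With probability at least $1-4e^{-s}$,
$$\Big|\sum_k(Z_k-\mathbb EZ_k)\Big|\le\Gamma\sqrt{Ns}.$$
For $s=Cm\log n$, the right side divided by $n\theta$ is $O(m\,n^{-1/2}\log^{5/2}n)$.

3\. (*Net*) By (2.1), $\psi''$ is $30n^{9/2}$-Lipschitz in both problems. Hence $(n\theta)^{-1}\sum_kZ_k$ and its mean are $O(n^6)$-Lipschitz in $(\beta,\gamma)$. A net of mesh $n^{-10}$ has $e^{O(m\log n)}$ points. A union bound therefore makes Step 2 uniform in $(\beta,\gamma)$.

On $\bigcap_k\Omega_k$ the indicators can be dropped from the sum. By Cauchy–Schwarz, dropping them changes the normalized mean by at most
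$$\frac N{n\theta}\,\max_k\big(\mathbb E\|X_k\|_F^4\big)^{1/2}n^{-5}=O(m^2n^{-5}).$$
Thus $\|\nabla^2\hat f-\mathbb E\nabla^2\hat f\|\le\eta/2$ uniformly.

The same argument with $\psi''$ replaced by $1$ bounds $G-I$. With $Z_k=\mathbf 1_{\Omega_k}\sum_{i\in I_k}\psi''((X\beta)_i)\in[0,2m]$, it places $\frac1n\sum_i\psi''((X\beta)_i)$ within $\eta/2$ of its mean. The total failure probability is at most $1/n$.

4\. (*Smoothing*) This step is needed only for (S). The value $x=\psi'(\lambda)$ satisfies $x=\lambda(1-x/\sqrt{x^2+\delta^2})\le\lambda\delta/x$, so $\psi'(\lambda)\le\sqrt{\lambda\delta}$. Also $\psi'(t)\ge t-\lambda$. Hence $\int_0^\lambda\psi''$ and $\int_\lambda^\infty(1-\psi'')$ are both at most $\sqrt{\lambda\delta}$. By monotonicity, $\psi''\le2\sqrt{\delta/\lambda}$ on $[-\lambda/2,\lambda/2]$.

Outside that interval, every centered Gaussian density is at most $1/\lambda$. Therefore
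$$\mathbb E\,\big|(\psi''-\psi_\star'')(\langle\beta,x\rangle)\big|\le6\sqrt{\delta/\lambda}=6/n .$$
Since $\mathbb E\langle\gamma,x\rangle^4\le3\theta$, Cauchy–Schwarz gives $\|\mathbb E\nabla^2\hat f-\nabla^2f\|\le\sqrt{18/(n\theta)}\le\eta/2$.

5\. (*Integration*) The functions $\hat f$ and $f$ and their gradients vanish at $0$. Integrating the Hessian bound along the segment $[0,\beta]$ gives the remaining two bounds. ∎

## Appendix B. Analysis of geometry for the original problem

**Proof of Theorem 3.2.** Here $T=A$ and $\Lambda=0$, and
$$q(h)=\mathbb P(\sqrt h\,|g|>\lambda),\qquad q'(h)=(2\pi)^{-1/2}\lambda h^{-3/2}e^{-\lambda^2/(2h)} .$$
We have $\lambda_0\le\lambda\le\frac15$. Let $c_0>0$ be a small numerical constant. For suitable $c$ and $C$, the hypotheses imply
$$\mu+\theta K\le c_0\lambda_0^2,\qquad\theta\sqrt{Kp_0}\le c_0,\qquad 2K\eta\le c_0\lambda_0. \tag{B.1}$$
For a unit vector $a$, write $\beta=Aa$, $S=\{j:|\beta_j|>\lambda_0\}$ and $k=|S|$.

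1\. (*Small correlations have small weights*) We claim that
$$w_j\le\theta(k+1)\qquad\text{for all }j\notin S. \tag{B.2}$$
Indeed, $w_j=\mathbb P\big(|\beta_jg+\sum_{i\ne j}\beta_ix_i|>\lambda\big)$, and $x_S\ne0$ with probability at most $\theta k$. The remaining part $Z=\beta_jg+\sum_{i\notin S\cup\{j\}}\beta_ix_i$ satisfies
$$\mathbb Ee^{Z/\lambda_0}\le e^{1/2}\prod_{i\notin S}\big(1+\theta\beta_i^2/\lambda_0^2\big)\le e^{1/2+\theta K/\lambda_0^2}\le e .$$
Hence $\mathbb P(|Z|>\lambda)\le2e\,p_0^{-10}\le\theta$, which proves (B.2).

2\. (*First-order condition*) In Steps 2–5, let $a\in\mathcal R$ be a local minimizer. Lemma 4.3 applies with $\xi'\le2K\eta$. By convexity of $f$,
$$\nu=\sum_jw_j\beta_j^2=\langle\nabla f(\beta),\beta\rangle\ge f(\beta)\ge\tfrac1{50}-K\eta\ge\tfrac1{60}.$$
If $k=0$, then (B.2) would give $\nu\le\theta K$. So $k\ge1$.

Every $j\in S$ is incoherent, so the Gram matrix of $(b_j)_{j\in S}$ has norm at most $1+\mu k$. Thus $k\lambda_0^2\le\|\beta_S\|^2\le1+\mu k$. By (B.1), $k\lambda_0^2\le2$, and the Gram matrix has norm at most $2$.

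By Lemma 4.3 and (B.2),
$$\nu a=\sum_{j\in S}w_j\beta_jb_j+E,\qquad\|E\|\le2\theta k\sqrt K\,\|\beta_{S^c}\|+\xi'\le2\theta kK+\xi'. \tag{B.3}$$
Put $d_j=\nu-w_j\|b_j\|^2$. Taking inner products of (B.3) with $b_j$ for $j\in S$ gives
$$\Big(\sum_{j\in S}d_j^2\beta_j^2\Big)^{1/2}\le\sqrt2\,\mu k+\sqrt2\,\|E\|\le7c_0\lambda_0\sqrt k. \tag{B.4}$$

3\. (*Second-order condition*) Call $j\in S$ *aligned* if $\|b_j\|^2\ge\frac1{120}$ and $\beta_j^2\ge\frac34\|b_j\|^2$. We claim that every other $j\in S$ satisfies
$$d_j|\beta_j|\ge c_2\lambda_0, \tag{B.5}$$
where $c_2>0$ is numerical and independent of $c_0$.

If $w_j\|b_j\|^2\le\nu/2$, then $d_j\ge\frac1{120}$, and (B.5) holds. Otherwise $w_j$ and $\|b_j\|^2$ both exceed $\frac1{120}$. Chebyshev's inequality gives $w_j\le(\beta_j^2+\theta K)/\lambda^2$, so $|\beta_j|\ge\lambda/12$.

Take $v=b_j/\|b_j\|$ and $\gamma=A(v-\langle a,v\rangle a)$. Then $\|\gamma\|\le\sqrt K$. Since $j$ is not aligned,
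$$\gamma_j=\|b_j\|\big(1-\beta_j^2/\|b_j\|^2\big)\ge\tfrac1{44}.$$
Both $H_j$ and $|\sum_{i\ne j}\omega_i\beta_i\gamma_i|$ have mean at most $\theta K$. With probability at least $\frac12$, independently of $\omega_j$, both are at most $4\theta K$. By (B.1), $4\theta K\le\min\{\beta_j^2,\,|\beta_j|\gamma_j/2\}$.

Restrict the expectation that defines $\mathcal C_\beta$ to this event and to $\omega_j=1$. We get
$$\mathcal C_\beta(\gamma)\ge\frac{\beta_j^2\gamma_j^2}{4}\min_{\beta_j^2\le h\le2\beta_j^2}q'(h)\ge\frac{c\lambda}{|\beta_j|}.$$
Since $v^*Bv\ge w_j\|b_j\|^2$, inequality (4.2) gives $d_j|\beta_j|\ge c\lambda-3\xi'$. This proves (B.5).

4\. (*Only one shift is active*) At most one index is aligned. Indeed, two aligned indices $i,j$ would give
$$\frac32\le\frac{\beta_i^2}{\|b_i\|^2}+\frac{\beta_j^2}{\|b_j\|^2}\le1+120\mu,$$
which contradicts (B.1). By (B.4) and (B.5), the number of indices in $S$ that are not aligned is at most $49c_0^2k/c_2^2<k/2$. Hence $k=1$. We write $S=\{\ell\}$, and $\ell$ is aligned.

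5\. (*Accuracy*) Let $a_\perp$ be the component of $a$ orthogonal to $b_\ell$. Since $\ell$ is incoherent,
$$\|\beta_{S^c}\|\le\mu\sqrt{120m}+\sqrt K\,\|a_\perp\| .$$
Projecting (B.3) onto $b_\ell^\perp$ gives
$$(\nu-2\theta K)\|a_\perp\|\le2\theta\sqrt{120mK}\,\mu+\xi' .$$
By (B.1) and $m\le4p_0$, we get $\|a_\perp\|\le\mu/2+240K\eta$. The distance from $a$ to $\pm b_\ell/\|b_\ell\|$ is at most $\sqrt2\,\|a_\perp\|$. This proves part 1.

6\. (*Size of the region*) Let $|\tau|\le4\theta p_0$, so that $\lambda\sqrt{|\tau|}\le0.2$ and $\mu|\tau|\le c_0$. Suppose that a unit vector $a$ is within angle $60^\circ$ of $\mathcal S_\tau$. Then $\|\beta_\tau\|^2\ge(1-\mu|\tau|)/4$, so $\|\beta_\tau\|\ge0.49$.

Apply Jensen's inequality in the coordinates outside $\tau$, and use $\psi_\star(t)\ge t^2/2-\lambda|t|$. This gives
$$f(\beta)\ge\tfrac12\|\beta_\tau\|^2-\lambda\|\beta_\tau\|_1\ge0.49\,(0.245-0.2)>0.022 .$$
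Hence $\hat f(\beta)\ge\frac1{50}$, which is the sublevel condition in $\mathcal R$.

Now suppose that $a$ is within $\lambda_0/2$ of $\mathcal S_\tau$. The coefficients of its projection in the basis $(b_j)_{j\in\tau}$ have norm at most $\sqrt2$. For $j\notin\tau$, therefore,
$$|\beta_j|\le\mu\sqrt{2|\tau|}+\lambda_0/2\le\lambda_0 .$$
So $a\in\mathcal R$ and $S\subseteq\tau$. This proves part 2.

7\. (*Existence*) Fix a full shift $\ell$, and consider the spherical cap $\|a-b_\ell\|\le\lambda_0/2$. On this cap $S=\{\ell\}$, $\beta_\ell\ge0.9$ and $w_\ell\ge q(0.81)\ge0.8$. By (B.1), (B.2) and Lemma 4.2,
$$\|A^*\nabla\hat f(\beta)-w_\ell\beta_\ell b_\ell\|\le2\theta K+K\eta\le3c_0\lambda_0 .$$
Thus $a^+=P_{\mathbb S}[A^*\nabla\hat f(\beta)]$ lies in the interior of the cap. Convexity gives
$$\hat f(Aa^+)-\hat f(Aa)\ge\langle A^*\nabla\hat f(\beta),\,a^+-a\rangle\ge0 .$$
So the minimum of $\varphi_\rho$ over the cap is attained at an interior point, which is a local minimizer of (S). It lies in $\mathcal R$ by Step 6, and within $\varepsilon_n$ of $b_\ell$ by Step 5. Since $\varphi_\rho$ is even, part 3 follows. ∎

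## Appendix C. Generic kernels

**Proof of Theorem 3.3.**

1\. (*Kernel parameters*) Write $a_0=\tilde a/\|\tilde a\|$, where $\tilde a$ is standard Gaussian. Each statement in this step holds with probability $1-o(1)$. First, $\|\tilde a\|^2=(1+o(1))p_0$.

For $i\ne j$, the quantity $\|\tilde a\|^2\langle b_i,b_j\rangle$ is a sum of at most $p_0$ products $\tilde a_t\tilde a_{t+i-j}$. It splits into two sums of independent subexponential variables. Bernstein's inequality and a union bound over the $O(p_0^2)$ pairs give $|\langle b_i,b_j\rangle|\le C\sqrt{\log p_0/p_0}$. Gaussian tail bounds on a grid of $Cp_0$ frequencies give $K\le C\log p_0$. This proves part 1.

For $1\le k<p_0/2$, the variables $p_0^{-1}|\sum_t\tilde a_te^{2\pi\mathrm ikt/p_0}|^2$ are independent standard exponentials. Taking their maximum shows that $K\ge\frac12\log p_0$.

Put $\alpha_d=\langle a_0,s_d[a_0]\rangle$ for $0<|d|<p_0$, and $\alpha_d=0$ otherwise. Parseval's identity on $\mathbb Z_{p_0}$ and the law of large numbers give
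$$1+2\|\alpha\|^2\ge1+\sum_{d=1}^{p_0-1}(\alpha_d+\alpha_{d-p_0})^2=\frac1{p_0}\sum_{k=0}^{p_0-1}\Big|\sum_ta_{0t}e^{2\pi\mathrm ikt/p_0}\Big|^4=2+o(1).$$
On the other hand,
$$\mathbb E\|\alpha\|^2=\sum_{0<|d|<p_0}\frac{p_0-|d|}{p_0(p_0+2)}\le1 .$$
Hence $\frac13\le\|\alpha\|^2\le\sqrt{\log p_0}$.

2\. (*All weights are large near a shift*) Let $\theta\ge p_0^{-1/2}$, so that $\lambda\le0.1\sqrt\theta$. Suppose that a unit vector $a$ is within $0.1/\sqrt K$ of a full shift $b_\ell$. The case of $-b_\ell$ is symmetric. Then
$$\beta_j=\mathbf 1_{j=\ell}+\alpha_{j-\ell}+\beta'_j,\qquad\|\beta'\|\le0.1 .$$
The sum $\sum_j\omega_j\alpha_{j-\ell}^2$ has mean $\theta\|\alpha\|^2\ge\theta/3$ and variance at most $\theta\mu^2\|\alpha\|^2$. Since $\mu^2=o(\theta)$, it is at least $\theta/6$ with probability at least $\frac34$. By Markov's inequality, $\sum_j\omega_j\beta_j'^2\le0.04\,\theta$ with probability at least $\frac34$.

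When both events occur, $\sqrt H\ge(6^{-1/2}-0.2)\sqrt\theta\ge2\lambda$. Therefore every $j$ satisfies
$$w_j\ge\bar w\ge\tfrac12\,\mathbb P\big(|g|>\tfrac12\big)\ge0.3 .$$

3\. (*Negative curvature*) Test $A$ on a complex exponential at the peak frequency, and keep only the $2p_0-1$ full shifts. This gives $\|A\|^2\ge\frac{2p_0-1}{3p_0-2}K\ge\frac23K$. A top right singular vector $v$ of $A$ therefore satisfies $v^*Bv\ge0.2K$.

The hypothesis on $n$ ensures that $\eta\le\frac1{60}$. If $a$ were a local minimizer, (4.2) would give
$$0.2K\le\nu+6K\eta\le\|\beta\|^2+0.1K .$$
But $\|\beta\|^2=O(\sqrt{\log p_0})$ and $K\ge\frac12\log p_0$. This is a contradiction for large $p_0$. Since $K\le C\log p_0$, part 2 follows. ∎
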